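# THE PRICE OF IGNORING DISCONNECTED NODES IN LOGISTIC REGRESSION WITH NETWORK STRUCTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the network-based logistic regression model of Zhang et al. (2020), the Bayes rule for a node depends on all $n$ other nodes. Their main theorems assert that the terms due to disconnected nodes have negligible variance. For nonzero link weights, we find the exact condition for this assertion and show that it fails in their simulation designs. We then give a sharp comparison of misclassification probabilities. Let the degrees be of order $d=n^{1-\gamma}$, $0<\gamma<1$, and let a classifier that knows the parameters inspect the neighbors and a random panel of $m$ nodes. Under nondegeneracy and regularity conditions, and with a known predictor distribution, it can attain the Bayes risk up to a factor $1+o(1)$ if and only if $d^2(n-m)/n^2\to0$. Thus neighbors alone suffice exactly when $d=o(\sqrt n)$. The same accuracy is attainable uniformly over a neighborhood of predictor distributions if and only if $d^2(1/m-1/n)\to0$. When the relevant quantity diverges or the link weights are nonlattice, we also find the leading constant in the logarithm of the best risk ratio, conditional on the node's predictors. For an unknown distribution, this last result is local minimax and requires $m/d\to\infty$.

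*Key words and phrases:* Bayes risk, classification, logistic regression, network structure, sharp threshold.

## 1. Introduction

When individuals are connected by a network, their links carry information about their class labels. Zhang et al. (2020) formalized this in the network-based logistic regression (NLR) model. Labels follow a logistic regression, and links depend on the labels and on the similarity of the predictors. The posterior logit of a node contains four terms from its neighbors and four from the nodes disconnected from it. Theorems 1 and 2 of that paper state that the latter have relatively negligible variance in a sparse network. The authors conclude that a node can be classified from its neighbors.

A comparison of variances cannot settle this question. With growing degrees the Bayes risk is exponentially small, and even a bounded error in the logit can multiply it by a constant. We therefore ask how many disconnected nodes must be inspected to attain the Bayes risk, and how much is lost by inspecting fewer.

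The most precise related results concern stochastic block models. Abbe and Sandon (2015) and Zhang and Zhou (2016) identified the governing error exponents, and Zhou and Li (2020) determined the oracle risk up to constant factors. Zhou (2026) attained that risk within a constant factor from a spectral summary and the degrees, for degrees of order at most $\sqrt n$. These procedures use the whole network. For local classification, Wei et al. (2022) studied the posterior mode based on immediate neighbors, and Baranwal, Fountoulakis and Jagannath (2023) found the asymptotically best local rule at bounded degree.

Two other lines of work supply ideas used here. Raftery et al. (2012) proposed estimating the non-link part of a network likelihood from a sample, and one of our rules is of this type. The worst-case ratio to the Bayes risk is the competitive minimax criterion of Feder and Merhav (2002); see also Gutman (1989) and Zhou, Tan and Motani (2020) on testing with training samples. Our calculations use exponential tilting, as in Bahadur and Ranga Rao (1960) and Zhou and Li (2020).

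We first correct the variance theorems of Zhang et al. (2020) and give a neighbor-based logit with asymptotically minimal error variance. Under Conditions (C1)–(C3) below, we then prove necessary and sufficient conditions for attaining the Bayes risk at polynomially growing degree. We also compute the unavoidable loss, with the restrictions given in the abstract. The lower bounds hold for every rule based on the inspected nodes. To our knowledge, these thresholds and loss formulas are new.

Section 2 presents the rules and the results, Section 3 gives two examples, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2. Network-based Logistic Regression with Partial Inspection

### 2.1. Model and notation

Let $Z_j=(X_j,Y_j)$, $0\le j\le n$, be independent copies of $Z=(X,Y)$, whose law is $\mu$. The predictor $X$ has distribution $F$ on a subset $\mathcal X$ of a fixed Euclidean space. The label is binary, with $P(Y=1\mid X)=p(X)$ and $\operatorname{logit}p(x)=x^\top\beta$. Given the $Z_j$, the directed links $a_{ij}$, $i\ne j$, are independent, with

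$$
\operatorname{logit}P(a_{ij}=1\mid Z_i,Z_j)=\phi s(X_i,X_j)+\omega_{Y_iY_j},\qquad \omega_{kl}=c_{kl}+\log\rho. \tag{2.1}
$$

Here $s$ is symmetric, $|s|\le1$, and $\rho=n^{-\gamma}$ with $0<\gamma\le1$. The parameters $\beta,\phi,c_{kl}$ are fixed. The expected degrees are of order $d=n\rho$.

The label to be predicted is $Y_0$. We write $x$ for the value of $X_0$ and often suppress dependence on it. Node 0 has four types of links, with the following indicators, weights and baseline intensities.

| $r$ | $I_{jr}$ | $w_r$ | $u_{r0}(Z_j)$ |
|---|---|---|---|
| 1 | $a_{0j}Y_j$ | $c_{11}-c_{01}$ | $Y_je^{\phi s(x,X_j)+c_{01}}$ |
| 2 | $a_{j0}Y_j$ | $c_{11}-c_{10}$ | $Y_je^{\phi s(x,X_j)+c_{10}}$ |
| 3 | $a_{0j}(1-Y_j)$ | $c_{10}-c_{00}$ | $(1-Y_j)e^{\phi s(x,X_j)+c_{00}}$ |
| 4 | $a_{j0}(1-Y_j)$ | $c_{01}-c_{00}$ | $(1-Y_j)e^{\phi s(x,X_j)+c_{00}}$ |

Put $u_{rt}=e^{tw_r}u_{r0}$ for $0\le t\le1$. Given $Z_j$ and $Y_0=y$, the $I_{jr}$ are independent Bernoulli variables with odds $\rho u_{ry}(Z_j)$. Define

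$$
b_r=\log\frac{1+\rho u_{r1}}{1+\rho u_{r0}},\qquad b=\sum_{r=1}^4b_r,\qquad h=\sum_{r=1}^4(u_{r1}-u_{r0}).
$$

Then $b=\rho h+O(\rho^2)$ uniformly. With $x$ held fixed, let

$$
\bar b(X)=E\{b(Z)\mid X\},\quad \bar h(X)=E\{h(Z)\mid X\},\quad \sigma^2=\operatorname{var}h(Z),\quad\bar\sigma^2=\operatorname{var}\bar h(X).
$$

Finally, let $\psi_t=\sum_r\{tu_{r1}+(1-t)u_{r0}-u_{rt}\}$ and $\Psi(t)=E\psi_t(Z)$. We use the following conditions.

**(C1)** The weights $w_1,\dots,w_4$ are nonzero.

**(C2)** $\inf_{x\in\mathcal X}\bar\sigma^2(x)>0$.

**(C3)** $Ee^{\nu|X^\top\beta|}<\infty$ for all $\nu>0$, and $\{s(x,\cdot):x\in\mathcal X\}$ is totally bounded in the supremum norm.

Condition (C1) covers the homophily, heterophily and core-periphery scenarios of Zhang et al. (2020). Under (C1), $\Psi$ is strictly concave and vanishes at 0 and 1. Its maximizer is denoted by $\alpha=\alpha(x)\in(0,1)$. We call the weights *nonlattice* if some ratio $w_r/w_{r'}$ is irrational, as is the case for almost all $(c_{kl})$.

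### 2.2. Prediction using neighbors and a panel

Let $T=\sum_{j=1}^n\sum_rw_rI_{jr}$. The posterior logit of $Y_0$, given all other data, is

$$
L=x^\top\beta+T-\sum_{j=1}^nb(Z_j)=x^\top\beta+\sum_{r=1}^8Q_r. \tag{2.2}
$$

Here $Q_r=\sum_jI_{jr}\{w_r-b_r(Z_j)\}$ and $Q_{r+4}=-\sum_j(1-I_{jr})b_r(Z_j)$, for $r\le4$, are the eight terms of Zhang et al. (2020).

Call nodes $1,\dots,m$ the *panel*, where $0\le m=m_n\le n$. By exchangeability, this amounts to a simple random sample. Let $\mathcal O_m$ consist of $X_0$, all links of node 0, and the $Z_j$ of all neighbors and panel members. The remaining nodes are *hidden*. An *$m$-panel rule* is any $\{0,1\}$-valued function $\delta$ of $\mathcal O_m$, and it may depend on the true parameters. The approximate logits of Zhang et al. (2020), which omit $Q_5,\dots,Q_8$, give 0-panel rules.

We propose the rules $\mathbf 1(L_i>0)$, $i=1,2$, where

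$$
L_1=x^\top\beta+T-\sum_{j\le m}b(Z_j)-(n-m)Eb(Z), \tag{2.3}
$$

$$
L_2=x^\top\beta+T-\sum_{j\le m}b(Z_j)-\frac{n-m}{m}\sum_{j\le m}\bar b(X_j). \tag{2.4}
$$

The first requires $F$. The second does not, and is defined for $m\ge1$.

Write $R_F(\delta)=P(\delta\ne Y_0)$ and $R_F(\delta\mid x)=P(\delta\ne Y_0\mid X_0=x)$. The corresponding risks of the Bayes rule $\delta^*=\mathbf 1(L>0)$ are $R_F^*$ and $R_F^*(x)$. Uncertainty about $F$ is described by

$$
\mathcal F_\epsilon=\{F':|dF'/dF-1|\le\epsilon\},\qquad 0<\epsilon<1.
$$

The results are governed by

$$
\kappa_1=\rho^2(n-m),\qquad \kappa_2=d^2\Big(\frac1m-\frac1n\Big),
$$

with $\kappa_2=\infty$ when $m=0$.

### 2.3. Asymptotic results

We begin with variances. Let $G_k(x)=E\{e^{\phi s(x,X)}\mathbf 1(Y=k)\}$.

**Theorem 1.** *Assume (C1) and $0<\gamma\le1$.*

*(1) The ratio $\max_{5\le r\le8}\operatorname{var}(Q_r)/\min_{1\le r\le4}\operatorname{var}(Q_r)$ tends to zero if $G_0(X_0)$ and $G_1(X_0)$ are both almost surely constant. Otherwise its lower limit is positive.*

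*(2) For $m=0$,*

$$
E(L-L_1)^2=n\rho^2\{E\sigma^2(X_0)+o(1)\}=O(n^{-1})\min_{1\le r\le4}\operatorname{var}(Q_r).
$$

*Every square-integrable function $S$ of $\mathcal O_0$ satisfies $\operatorname{var}(L-S)\ge n\rho^2\{E\sigma^2(X_0)+o(1)\}$.*

Appendix A contains the proof. By part (1), the first assertion of both theorems in Zhang et al. (2020) needs an additional hypothesis. Their argument treats the centered non-link log-ratio as $o_p(\rho)$, whereas it has order $\rho$ when $\phi s(X_0,X_j)$ is nondegenerate. Part (2) shows that subtracting a function of $X_0$ repairs the approximation optimally. We now turn to misclassification.

**Theorem 2.** *Assume (C1)–(C3) and $0<\gamma<1$, and fix $\epsilon\in(0,1)$.*

*(1) There are $m$-panel rules with $R_F(\delta)/R_F^*\to1$ if and only if $\kappa_1\to0$.*

*(2) There are $m$-panel rules with $\sup_{F'\in\mathcal F_\epsilon}R_{F'}(\delta)/R_{F'}^*\to1$ if and only if $\kappa_2\to0$.*

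*When $\kappa_i\to0$, the rule $\mathbf 1(L_i>0)$ has the property in part $(i)$. This last statement also holds for $\gamma=1$.*

The proof is in Appendix C. The two parts have different consequences.

CASE I. (KNOWN $F$) For $m=0$, we have $\kappa_1=n^{1-2\gamma}$. Hence the disconnected nodes can be left uninspected without asymptotic loss exactly when $\gamma>1/2$.

CASE II. (UNKNOWN $F$) Neighbors alone never suffice when $\gamma<1$. For $1/2<\gamma<1$, the requirement is $m/d^2\to\infty$. For $\gamma\le1/2$, all but $o(n^{2\gamma})$ nodes must be inspected.

To quantify the loss, define

$$
\mathcal R_1=\inf_\delta\frac{R_F(\delta\mid x)}{R_F^*(x)},\qquad
\mathcal R_2=\inf_\delta\sup_{F'\in\mathcal F_\epsilon}\frac{R_{F'}(\delta\mid x)}{R_{F'}^*(x)},
$$

with infima over $m$-panel rules. Put

$$
\tau_i^2=\kappa_1\sigma^2+(\kappa_i-\kappa_1)\bar\sigma^2,\qquad \Lambda_i=\tfrac12\alpha(1-\alpha)\tau_i^2.
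$$

When $\kappa_2$ does not vanish, we compare $L_2$ with an estimate of the threshold

$$
H=(\alpha-\tfrac12)\tau_2^2-\kappa_1\chi,\qquad \chi=E\{(h-\bar h)\psi_\alpha\}.
$$

Let $\hat H$ be $H$ computed with $F$ replaced by the empirical distribution of $X_1,\dots,X_m$.

**Theorem 3.** *Assume (C1), (C2) and $0<\gamma<1$. Let $x=x_n\in\mathcal X$ satisfy $x^\top\beta=o(d)$, and let $i\in\{1,2\}$. For $i=2$, assume also that $m/d\to\infty$, and take $\epsilon=\epsilon_n\to0$ with $\epsilon_nm/d\to\infty$. If the weights are nonlattice, or if $\kappa_i\to\infty$, then*

$$
\log\mathcal R_i=\Lambda_i+o(1+\Lambda_i). \tag{2.5}
$$

*For $i=2$, this value is attained by $\mathbf 1(L_2>\hat H)$, which does not depend on $F$.*

In particular, for nonlattice weights and bounded $\kappa_i$, the best risk ratio is $e^{\Lambda_i}\{1+o(1)\}$.

**Corollary 1.** *Assume (C1)–(C3).*

*(1) If $0<\gamma<1/2$ and $m=0$, then $\log\{\inf_\delta R_F(\delta)/R_F^*\}\asymp n^{1-2\gamma}$.*

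*(2) If $0<\gamma<1$, $m=O(d)$, and $x$ and $\epsilon$ are fixed, then $\log\mathcal R_2\asymp d$.*

Both results are proved in Appendix D. By part (2), a panel proportional to the degree loses a fixed part of the error exponent in the worst case.

Lastly, estimating the parameters costs nothing asymptotically when $\kappa_2\to0$. Let $\hat L_2$ be (2.4) evaluated at the maximum likelihood estimator of $(\beta,\phi,\omega)$, computed from nodes $1,\dots,n$ and the links among them. It is defined arbitrarily if the estimator does not exist.

**Theorem 4.** *Assume (C1) and $0<\gamma\le1$. Suppose that $\mathcal X$ is bounded, $E(XX^\top)$ is nonsingular, and $s(X_1,X_2)$ is nondegenerate. If $\kappa_2\to0$, then $R_F\{\mathbf 1(\hat L_2>0)\}/R_F^*\to1$.*

The proof is in Appendix E. The whole training network is used once, for fitting. Each prediction then takes $O(d+m)$ expected operations.

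## 3. Examples

### 3.1. Gaussian predictors with cosine similarity

The three simulation models of Zhang et al. (2020) use centered nondegenerate Gaussian predictors, cosine similarity, $\beta\ne0$ and $\phi=\pm2$. In them, $(e^{c_{11}},e^{c_{10}},e^{c_{01}},e^{c_{00}})$ is proportional to $(8,5,5,8)$, $(5,8,8,5)$ or $(8,4,4,2)$. Taking $\mathcal X$ to be the set of nonzero vectors, (C1) and (C3) hold. Moreover,

$$
\bar h(X)=e^{\phi s(x,X)}\big\{e^{c_{10}}+e^{c_{01}}-2e^{c_{00}}+2(e^{c_{11}}+e^{c_{00}}-e^{c_{10}}-e^{c_{01}})p(X)\big\}.
$$

The coefficient of $p(X)$ is nonzero, so $\bar h$ varies along almost every ray. Thus $\bar\sigma^2(x)$ is a positive continuous function of $x/\|x\|$, and (C2) holds.

By the symmetry of $X$,

$$
G_1(\beta)-G_1(-\beta)=E\big[\sinh\{\phi s(\beta,X)\}\{2p(X)-1\}\big]\ne0,
$$

because the integrand almost surely has the sign of $\phi$. Since $G_1$ is continuous, $G_1(X_0)$ is not almost surely constant. The variance ratio therefore fails to vanish in all three models, while Theorem 2 and Corollary 1 apply to all three.

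The omitted terms can also destroy consistency. In the third model, $Q_1+\dots+Q_4>0$ whenever node 0 has a link. For $\gamma<1$, classifying by the sign of this sum has limiting error $1/2$. A common shift of the scores does not affect the area under the ROC curve, which is the measure reported by Zhang et al. (2020).

### 3.2. Symmetric homophily

Let $\phi=0$, $e^{c_{11}}=e^{c_{00}}=A$ and $e^{c_{10}}=e^{c_{01}}=B<A$. Suppose that $X^\top\beta$ is nondegenerate and symmetric about zero. Then $\alpha=1/2$ and $h=2(A-B)(2Y-1)$, so

$$
\Lambda_i=\tfrac12(A-B)^2\big[\kappa_1+(\kappa_i-\kappa_1)E\{2p(X)-1\}^2\big].
$$

For fixed $x$ and $\gamma<1/2$, the best rule based on neighbors alone multiplies the Bayes risk by $\exp[\{1/2+o(1)\}(A-B)^2n^{1-2\gamma}]$.

## 4. Conclusion

Under (C1)–(C3) and polynomially growing degrees, the value of the disconnected nodes is governed by $\kappa_1$ when $F$ is known, and by $\kappa_2$ when it is not.

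Three questions remain. First, for lattice weights, which include those of Section 3, we have not found the exact risk ratio when $\kappa_i$ has a finite positive limit; Theorem 2 does cover such weights. Second, for unknown $F$ and $m=O(d)$, we give only the order of the logarithmic loss. Third, our lower bounds concern panel rules, and do not cover rules that also explore links among other nodes.

## Appendix

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $m$, $x$ or the choice of $F'\in\mathcal F_\epsilon$. Uniform statements are proved along arbitrary sequences of $x$ and $F'$. Let $I_j=(I_{j1},\dots,I_{j4})$, let $N=\sum_{j,r}I_{jr}$, and let $U$ be the number of hidden nodes. Given $Y_0=y$ and $Z_j$, the probability that $I_j=0$ is $q_y(Z_j)$, where

$$
q_y=\prod_r(1+\rho u_{ry})^{-1}=1+O(\rho),\qquad q_1-q_0=-\rho h+O(\rho^2).
$$

### Appendix A: Proof of Theorem 1

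Let $\lambda_{ry}(x)=Eu_{ry}(Z)$. By (C1), $\lambda_{r1}-\lambda_{r0}$ is a nonzero constant multiple of $G_1$ for $r=1,2$, and of $G_0$ for $r=3,4$.

STEP 1. For $r\le4$, we have $|Q_r|\le CN$ and $EN^2\le Cd^2$. Also,

$$
E(Q_r\mid X_0,Y_0)=d\{w_r\lambda_{rY_0}(X_0)+O(\rho)\}.
$$

The variable $\lambda_{rY_0}(X_0)$ has positive variance, since $0<p(X_0)<1$ and $\lambda_{r1}\ne\lambda_{r0}$. Hence $\operatorname{var}(Q_r)\asymp d^2$.

STEP 2. We have

$$
Q_{r+4}/d=-n^{-1}\sum_j(u_{r1}-u_{r0})(Z_j)+O(\rho+N/n).
$$

Conditioning on $X_0$ shows that this converges in mean square to $\lambda_{r0}(X_0)-\lambda_{r1}(X_0)$. Together with Step 1, this proves part (1).

STEP 3. For $m=0$, $L_1-L=\sum_j\{b(Z_j)-Eb\}$. Given $X_0$, the summands are independent and centered, with variance $\rho^2\sigma^2(X_0)+O(\rho^3)$. This gives the formula for $E(L-L_1)^2$.

Given $(\mathcal O_0,Y_0)$, the hidden $Z_j$ are independent with law proportional to $q_{Y_0}\mu$. Therefore

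$$
\operatorname{var}(L-S)\ge E\operatorname{var}(L\mid\mathcal O_0,Y_0)=E\big[U\{\rho^2\sigma^2(X_0)+O(\rho^3)\}\big].
$$

Since $E(U\mid X_0)=n\{1+O(\rho)\}$, part (2) follows. ∎

### Appendix B: Three lemmas

In this appendix, assume (C1) and $\gamma<1$. We have $c\le-\Psi''(t)=\sum_rw_r^2Eu_{rt}\le C$, so $c\le\alpha\le1-c$. Put

$$
v=-\Psi''(\alpha),\qquad\Gamma=\{\alpha(1-\alpha)\sqrt{2\pi dv}\}^{-1}.
$$

The symbol $\xi_n$ denotes a remainder that is $O(1)$ in general and $o(1)$ for nonlattice weights.

Under a given law, call $S$ *regular* if it is a constant plus $\sum_j(\sum_rw_rI_{jr}+\varepsilon_j)$, where the pairs $(I_j,\varepsilon_j)$ are independent and satisfy the following conditions.

- Uniformly in $j$, $I_j$ equals the $r$th unit vector with probability $\rho\{Eu_{r\alpha}+o(1)\}$, and has more than one nonzero entry with probability $o(\rho)$.
- We have $\max_j\|\varepsilon_j\|_\infty\to0$ and $\sum_jE\varepsilon_j^2=o(d)$.

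By the triangle inequality for standard deviations, a regular $S$ has variance $dv\{1+o(1)\}$.

**Lemma 1.** *Let $S$ be a constant plus a sum of independent, uniformly bounded variables, with $\operatorname{var}S\asymp d$. For $t\in[c,1-c]$, put $e_-=E\{e^{(1-t)S}\mathbf 1(S\le0)\}$ and $e_+=E\{e^{-tS}\mathbf 1(S>0)\}$.*

*(1) The probability that $S$ lies in a given interval of length $l$ is at most $C(1+l)/\sqrt d$. Hence $e_\pm\le C/\sqrt d$.*

*(2) If $|ES|\le\sqrt d$, then $P(|S|\le K)\ge c/\sqrt d$ for a constant $K$. Hence $e_-+e_+\ge c/\sqrt d$.*

*(3) If $S$ is regular, $ES=o(\sqrt d)$, $t=\alpha+o(1)$ and the weights are nonlattice, then $e_-\sim\alpha\Gamma$ and $e_+\sim(1-\alpha)\Gamma$.*

*Proof.* By the Berry–Esseen theorem, the distribution function of $S$ is within $C/\sqrt d$ of the normal one with the same mean and variance. This gives the interval bound in (1), and summing over unit intervals bounds $e_\pm$. It also gives (2) for large $K$.

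For (3), we use the Fourier method for local limit theorems (Stone (1965); Breiman (1968)). Let $W$ be a summand and $W'$ an independent copy, so that

$$
|Ee^{\mathrm iyW}|^2=1-E[1-\cos\{y(W-W')\}].
$$

Boundedness gives $|Ee^{\mathrm iyS}|\le e^{-cdy^2}$ for $y$ in a fixed neighborhood of zero. Next, restrict the expectation to the events on which $W$ has one link and $W'$ has none. This gives

$$
|Ee^{\mathrm iyS}|\le\exp\Big[-cd\Big\{\sum_r(1-\cos yw_r)-o(1)\Big\}\Big]
$$

uniformly on compact sets. For nonlattice weights, the sum is positive at every $y\ne0$.

Now let $f(z)=(\sin^2z+\sin^2\sqrt2z)/z^2$. This function is positive and integrable, and its Fourier transform has compact support. Fourier inversion, the central limit theorem and the two bounds above give, for every real $y$,

$$
\sqrt{2\pi dv}\,E\{f(S)e^{\mathrm iyS}\}\to\int f(z)e^{\mathrm iyz}\,dz.
$$

By Lévy's continuity theorem, the finite measures $\sqrt{2\pi dv}\,f(z)P(S\in dz)$ converge weakly to $f(z)\,dz$. Thus $\sqrt{2\pi dv}\,P(S\in\cdot)$ converges vaguely to Lebesgue measure. Part (1) controls the tails of the integrals defining $e_\pm$, and (3) follows. ∎

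Let $\Pi_1,\Pi_0$ be equivalent finite measures and let $S=\log(d\Pi_1/d\Pi_0)$. Define a number $M(t)$ and a probability $\tilde P$ by $d\Pi_1^t\,d\Pi_0^{1-t}=M(t)\,d\tilde P$. For every rule,

$$
\Pi_1(\delta=0)+\Pi_0(\delta=1)=M(t)\tilde E\{e^{(1-t)S}(1-\delta)+e^{-tS}\delta\}. \tag{B.1}
$$

The minimum over $\delta$ is $M(t)(e_-+e_+)$, with $e_\pm$ computed under $\tilde P$. If $t$ is an interior minimizer of $M$, then $\tilde ES=0$.

Apply this to $\Pi_1=p(x)P_1$ and $\Pi_0=\{1-p(x)\}P_0$, where $P_y$ is the law of all the data given $X_0=x$ and $Y_0=y$. Then $S=L$, and $M(t)$ equals

$$
M_F(t)=p(x)^t\{1-p(x)\}^{1-t}(EJ_t)^n,\qquad J_t=q_1^tq_0^{1-t}\prod_r(1+\rho u_{rt})=1-\rho\psi_t+O(\rho^2).
$$

Let $t_F$ minimize $M_F$ on $[0,1]$, and let $M_F^*$ be the minimum. Unless stated otherwise, $\tilde P$ now refers to these measures and $t=t_F$. Under $\tilde P$, the $Z_j$ are independent with law proportional to $J_t\mu$. Given them, the $I_{jr}$ are independent with odds $\rho u_{rt}(Z_j)$. The links among nodes $1,\dots,n$ keep their original conditional law and are conditionally independent of the $I_{jr}$.

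**Lemma 2.** *If $x^\top\beta=o(d)$, then $t_F=\alpha+o(1)$, $\tilde EL=0$ for large $n$, and*

$$
R_F^*(x)=M_F^*\Gamma e^{\xi_n}\ge e^{-Cd}.
$$

*Proof.* Uniformly in $t$, $\log M_F(t)=-d\Psi(t)+o(d)$. Strong concavity gives $t_F=\alpha+o(1)$, so $t_F$ is interior. Under $\tilde P$, $L$ is regular with $\varepsilon_j=-b(Z_j)$. Apply (B.1) and Lemma 1. ∎

By (B.1), the excess risk of any rule is

$$
R_F(\delta\mid x)-R_F^*(x)=M_F^*\tilde E\big\{|e^{(1-t)L}-e^{-tL}|\,\mathbf 1(\delta\ne\delta^*)\big\}. \tag{B.2}
$$

**Lemma 3.** *Let $x^\top\beta=o(d)$. Suppose that $|L'-L|\le D$ outside an event $\mathcal B$, where $D$ depends only on $x$, $Z_1,\dots,Z_n$ and the links among nodes $1,\dots,n$. Then*

$$
R_F\{\mathbf 1(L'>0)\mid x\}-R_F^*(x)\le P(\mathcal B\mid X_0=x)+CR_F^*(x)\tilde E(De^{2D}).
$$

*Proof.* The event $\mathcal B$ contributes at most its probability. Outside $\mathcal B$, the two rules can disagree only if $|L|\le D$, and then $|e^{(1-t)L}-e^{-tL}|\le De^D$. Condition on $Z_1,\dots,Z_n$ and the links among these nodes. By (C1), the conditional variance of $L$ under $\tilde P$ is of order $d$. Lemma 1(1) therefore bounds the conditional probability of $|L|\le D$ by $Ce^D/\sqrt d$. Now use (B.2) and Lemma 2. ∎

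In these lemmas, the constants depend on $F$ only through a lower bound for $\min_kP(Y=k)$. They thus hold uniformly over $F'\in\mathcal F_\epsilon$, with all quantities computed under $F'$.

### Appendix C: Proof of Theorem 2

Steps 1 and 2 prove sufficiency, and Steps 3 to 5 prove necessity.

STEP 1. Let $\gamma<1$. By (C3), we can choose $\nu_n\to\infty$ with $\log Ee^{\nu_n|X^\top\beta|}\le d$. Put $\mathcal X_n=\{x\in\mathcal X:|x^\top\beta|\le d/\sqrt{\nu_n}\}$. Markov's inequality gives $F(\mathcal X_n^c)\le e^{-(\sqrt{\nu_n}-1)d}$. Lemma 2 then gives

$$
F'(\mathcal X_n^c)=o(R_{F'}^*)\quad\text{uniformly in }F'\in\mathcal F_\epsilon. \tag{C.1}
$$

STEP 2. Suppose that $\kappa_i\to0$. We have

$$
L_1-L=\sum_{j>m}\{b(Z_j)-Eb\},\qquad L_2-L=\sum_{j>m}b(Z_j)-\frac{n-m}m\sum_{j\le m}\bar b(X_j). \tag{C.2}
$$

The terms of $L_i-L$ are independent, and their squared supremum norms add up to $O(\kappa_i)$. The mean is zero under $F$ for $i=1$, and under every $F'$ for $i=2$. Tilting changes the density of each $Z_j$ by $O(\rho)$, so $\tilde E(L_i-L)=O(\kappa_1)$.

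For $D=|L_i-L|$, it follows that $\tilde ED^2=O(\kappa_i)$, and Hoeffding's lemma gives $\tilde Ee^{4D}=O(1)$. By Lemma 3 and the Cauchy–Schwarz inequality, the conditional risk ratio is $1+O(\sqrt{\kappa_i})$ uniformly on $\mathcal X_n$. Integrating and using (C.1) proves sufficiency.

For $\gamma=1$, node 0 is isolated with probability at least $c$, whatever the values of $Z_0,\dots,Z_n$. Hence $R_{F'}^*\ge c$. The excess risk of any rule $\mathbf 1(L'>0)$ is

$$
E\big[|\tanh(L/2)|\,\mathbf 1\{\mathbf 1(L'>0)\ne\delta^*\}\big]\le E\min(1,|L'-L|). \tag{C.3}
$$

For $L'=L_i$, this is $O(\sqrt{\kappa_i})$.

STEP 3. Let $\gamma<1$, and suppose that $\kappa_i\ge\kappa_*>0$ along a subsequence. Increasing $m$ enlarges the class of rules. We may therefore replace $m$ by $n-\lfloor\kappa_*\rho^{-2}\rfloor$ if $i=1$, and by $\lceil(1/n+\kappa_*/d^2)^{-1}\rceil$ if $i=2$. Then $\kappa_i\to\kappa_*$. Since $\kappa_1/\kappa_2=m/n$, one of the following holds along a further subsequence:

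(a) $\kappa_1$ has a finite positive limit;

(b) $i=2$, $m/n\to0$, $n\rho^2\to0$ and $m\asymp d^2$.

Fix $x\in\mathcal X_n$. Under $\tilde P$ and given $\mathcal O_m$, the hidden $Z_j$ are independent with law $\mu^\circ\propto q_1^tq_0^{1-t}\mu$. Let $\bar L=\tilde E(L\mid\mathcal O_m)$. It is obtained from $L$ by replacing each hidden $b(Z_j)$ by $\int b\,d\mu^\circ$.

Given $Z_1,\dots,Z_n$, the variable $\bar L$ is a constant plus a sum of independent bounded terms, with variance of order $d$. Its conditional mean has expectation zero and variance $O(n\rho^2)=o(d)$. By Lemma 1(2), with $\tilde P$-probability tending to one,

$$
\tilde P(|\bar L|\le K\mid Z_1,\dots,Z_n)\ge c/\sqrt d. \tag{C.4}
$$

For large $K$, Chebyshev's inequality gives $\tilde P(N>Kd)=O(1/d)$. Hoeffding's inequality gives $\tilde P\{U<(n-m)/2\}\le e^{-c(n-m)}$, and $n-m$ grows at least as a power of $n$. Thus the $\mathcal O_m$-measurable event

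$$
\mathcal E=\{|\bar L|\le K,\ N\le Kd,\ U\ge(n-m)/2\}
$$

has $\tilde P(\mathcal E)\ge c/\sqrt d$.

STEP 4. Consider (a). On $\mathcal E$ and given $\mathcal O_m$, the difference $L-\bar L$ is a centered sum of independent $O(\rho)$ terms. Its variance is $U\rho^2\{\sigma^2+o(1)\}$, which lies in $[c,C]$ by (C2), since $\sigma^2\ge\bar\sigma^2$. By the Berry–Esseen theorem, each of the events $L\in[1,2]$ and $L\in[-2,-1]$ has conditional probability at least $c$.

Any $m$-panel rule disagrees with $\delta^*$ on one of these two events. By (B.2), its excess risk at $x$ is at least $cM_F^*/\sqrt d\ge cR_F^*(x)$. Integrating and using (C.1) gives $R_F(\delta)\ge(1+c)R_F^*$.

STEP 5. Consider (b). By (C3), the functions $\bar h$, indexed by $x$, form a totally bounded family. Center the members of a sufficiently fine finite net. By (C2), this gives finitely many bounded functions $g(X)$ with $Eg=0$, such that the sets $\mathcal C_g=\{x:E(gh)\ge c\}$ cover $\mathcal X$. Along a subsequence, one fixed $g$ satisfies

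$$
\int_{\mathcal C_g\cap\mathcal X_n}R_F^*(x)\,dF(x)\ge cR_F^*. \tag{C.5}
$$

Take $x\in\mathcal C_g\cap\mathcal X_n$. Under $\tilde P$, the sum $\sum_{j\le m}g(X_j)$ has mean $O(m\rho)=o(\sqrt m)$ and variance $O(m)$. For large $K$, it is at most $K\sqrt m$ in absolute value with probability at least $1/2$. Add this requirement to $\mathcal E$. By (C.4), we still have $\tilde P(\mathcal E)\ge c/\sqrt d$.

Let $dF_\pm=(1\pm\zeta g)\,dF$ with $\zeta=K_1/d$, where $K_1$ is a constant chosen below. For large $n$, $F_\pm\in\mathcal F_\epsilon$. The logit $L$ does not depend on $F$. Hence the excess risk under $F_\pm$ is the right side of (B.2) with the factor $\prod_{j=1}^n\{1\pm\zeta g(X_j)\}$ inserted in the expectation.

On $\mathcal E$, the product over observed nodes is at least

$$
\exp(-K\zeta\sqrt m-Cm\zeta^2-C\zeta N)\ge c.
$$

The product over hidden nodes has conditional mean $\{1+O(\zeta\rho)\}^U\ge c$. After normalization, it changes their common law to one proportional to $(1\pm\zeta g)\mu^\circ$. Under this law, $L-\bar L$ has mean $\mp K_1(U/n)\{E(gh)+o(1)\}$ and variance $O(n\rho^2)=o(1)$.

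Choose $K_1$ so that this mean exceeds $K+2$ in absolute value. Then, with conditional probability at least $1/2$, we have $L\in[-C,-1]$ for the plus sign and $L\in[1,C]$ for the minus sign. Whatever an $m$-panel rule decides, its two excess risks at $x$ therefore add up to at least $cM_F^*/\sqrt d\ge cR_F^*(x)$. By (C.5) and $dF_\pm/dF\ge1/2$,

$$
\sum_\pm\{R_{F_\pm}(\delta)-R_{F_\pm}^*\}\ge cR_F^*.
$$

Finally, $M_{F_\pm}^*\le M_{F_\pm}(t_F)=M_F^*\{1+O(\zeta\rho)\}^n\le CM_F^*$ for all $x\in\mathcal X_n$. Lemma 2 and (C.1) give $R_{F_\pm}^*\le CR_F^*$. So one of the two risk ratios is at least $1+c$. ∎

### Appendix D: Proofs of Theorem 3 and Corollary 1

Put $\Delta=0$ if $i=1$, and $\Delta=\rho(n-m)/m$ if $i=2$. In both cases,

$$
\Delta\to0,\qquad m\Delta^2=(n-m)\rho\Delta=\kappa_i-\kappa_1,\qquad \Lambda_i\asymp\kappa_i=o(d). \tag{D.1}
$$

By passing to subsequences, we may assume that $\kappa_i$ converges in $[0,\infty]$.

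Let $g=E\bar h-\bar h$, so that $Eg=0$, $Eg^2=\bar\sigma^2$ and $E(gh)=-\bar\sigma^2$. Fix an integer $K\ge1$, and let $dF_k=(1+k\Delta g)\,dF$ for $0\le k\le K$. For $i=2$, these distributions eventually lie in $\mathcal F_{\epsilon_n}$, because $\Delta\le d/m=o(\epsilon_n)$. The lower bound pairs errors on class 1 under $F_{k+1}$ with errors on class 0 under $F_k$.

STEP 1. Fix $k<K$. Let $\Pi_1^\circ$ be the law of $\mathcal O_m$ under $(X_0=x,Y_0=1,F_{k+1})$, multiplied by $p(x)/M_{F_{k+1}}^*$. Let $\Pi_0^\circ$ be its law under $(X_0=x,Y_0=0,F_k)$, multiplied by $\{1-p(x)\}/M_{F_k}^*$. We expand the corresponding function $M^\circ(t)$ in (B.1), uniformly in $t\in[0,1]$.

Write $f_0=1+k\Delta g$, $f_1=f_0+\Delta g$ and $\bar f=tf_1+(1-t)f_0$. For $z_0,z_1$ near 1,

$$
z_1^tz_0^{1-t}=tz_1+(1-t)z_0-\tfrac12t(1-t)(z_1-z_0)^2+O(|z_1-1|^3+|z_0-1|^3). \tag{D.2}
$$

A panel member contributes to $M^\circ(t)$ the factor

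$$
E(f_1^tf_0^{1-t}J_t)=E(\bar fJ_t)-\tfrac12t(1-t)\Delta^2\bar\sigma^2+O(\Delta^3+\rho\Delta^2). \tag{D.3}
$$

Any other node contributes

$$
E\{f_1^tf_0^{1-t}(J_t-q_1^tq_0^{1-t})\}+(Ef_1q_1)^t(Ef_0q_0)^{1-t}. \tag{D.4}
$$

Since $J_t-q_1^tq_0^{1-t}=O(\rho)$, the first term is $E(\bar fJ_t)-E(\bar fq_1^tq_0^{1-t})+O(\rho\Delta^2)$. By (D.2), up to errors $O(\rho^3+\rho^2\Delta)$,

$$
\begin{aligned}
(Ef_1q_1)^t(Ef_0q_0)^{1-t}&=tEf_1q_1+(1-t)Ef_0q_0-\tfrac12t(1-t)\rho^2(Eh)^2,\\
E(\bar fq_1^tq_0^{1-t})&=tE\bar fq_1+(1-t)E\bar fq_0-\tfrac12t(1-t)\rho^2Eh^2.
\end{aligned}
$$

The linear parts differ by $t(1-t)\Delta E\{g(q_1-q_0)\}=t(1-t)\rho\Delta\bar\sigma^2+O(\rho^2\Delta)$. Thus (D.4) equals

$$
E(\bar fJ_t)+t(1-t)\big(\tfrac12\rho^2\sigma^2+\rho\Delta\bar\sigma^2\big)+O(\rho^3+\rho^2\Delta+\rho\Delta^2). \tag{D.5}
$$

Take logarithms in (D.3) and (D.5), using $E(\bar fJ_t)=1+O(\rho)$, and add them with weights $m$ and $n-m$. By (D.1),

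$$
\log M^\circ(t)=\Phi(t)+\tfrac12t(1-t)\tau_i^2+O\{(\rho+\Delta)\kappa_i\}, \tag{D.6}
$$

where, with $d\bar F=\bar f\,dF$,

$$
\Phi(t)=\log M_{\bar F}(t)-t\log M_{F_{k+1}}^*-(1-t)\log M_{F_k}^*.
$$

STEP 2. Concavity of the logarithm gives $\log M_{\bar F}(t)\ge t\log M_{F_{k+1}}(t)+(1-t)\log M_{F_k}(t)$, so $\Phi\ge0$. Also, $\Phi(t)=d\{\Psi(\alpha)-\Psi(t)\}+o(d)$ uniformly. Hence the minimizer $t^\circ$ of $M^\circ$ is $\alpha+o(1)$, and (D.6) gives

$$
\log M^\circ(t^\circ)\ge\Lambda_i+o(\kappa_i).
$$

For $i=1$, the reverse inequality also holds, because $\Phi(t_F)=0$.

Under the tilt at $t^\circ$, the variable $\log(d\Pi_1^\circ/d\Pi_0^\circ)$ has mean zero and is regular. Indeed, $\varepsilon_j=\log(f_1/f_0)(X_j)-b(Z_j)=O(\rho+\Delta)$ if node $j$ is observed, and $\varepsilon_j=\log(Ef_1q_1/Ef_0q_0)=O(\rho)$ if it is hidden. The sum of their second moments is $O\{n\rho^2+(m+d)\Delta^2\}=o(d)$. By (B.1) and Lemma 1,

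$$
\inf_\delta\{\Pi_1^\circ(\delta=0)+\Pi_0^\circ(\delta=1)\}=M^\circ(t^\circ)\Gamma e^{\xi_n}. \tag{D.7}
$$

For $i=1$, the left side is $\inf_\delta R_F(\delta\mid x)/M_F^*$. Lemma 2 gives $\log\mathcal R_1=\Lambda_1+o(\kappa_1)+\xi_n$, which proves (2.5).

For $i=2$, sum the bounds (D.7) over $k<K$. Each class-specific error occurs at most once, so every $m$-panel rule satisfies

$$
\sum_{k=0}^K\frac{R_{F_k}(\delta\mid x)}{M_{F_k}^*}\ge K\Gamma\exp\{\Lambda_2+o(\kappa_2)+\xi_n\}.
$$

The values of $\alpha$ and $v$ under $F_k$ differ by $o(1)$ from those under $F$. Lemma 2 therefore gives $R_{F_k}^*(x)=M_{F_k}^*\Gamma e^{\xi_n}$, and

$$
\log\mathcal R_2\ge\Lambda_2+o(\kappa_2)+\xi_n-\log(1+1/K).
$$

As $K$ is arbitrary, the lower bound in (2.5) follows.

STEP 3. We bound the risk of $\mathbf 1(L_2>\hat H)$ under an arbitrary sequence $F'\in\mathcal F_{\epsilon_n}$. The quantities $\alpha,\sigma^2,\bar\sigma^2,\chi$ are continuous functions of the six moments $E\{p(X)^ke^{l\phi s(x,X)}\}$, $k=0,1,2$, $l=1,2$. The continuity is uniform where $G_0,G_1\ge c$. For fixed $\eta>0$ and large $n$, Hoeffding's inequality gives

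$$
P(|\hat H-H|>\eta\kappa_2)\le Ce^{-cm}=o\{R_{F'}^*(x)\},
$$

because $m/d\to\infty$. With $H_\pm=H\pm\eta\kappa_2$, it remains to bound $\Pi_1(L_2\le H_+)+\Pi_0(L_2>H_-)$. Here the measures, $\tilde P$ and $t=t_{F'}=\alpha+o(1)$ refer to $F'$.

Let $D=L_2-L$, as in (C.2). Since $b-\bar b$ has mean zero under $F'$ and $J_t=1-\rho\psi_t+O(\rho^2)$, we have $\tilde ED=-\kappa_1\chi+o(\kappa_2)$. The variance of $D$ under $\tilde P$ is $\tau_2^2+o(\kappa_2)$. The cubed supremum norms of its summands add up to $O\{(\rho+\Delta)\kappa_2\}$. Hence, uniformly for $|\nu|\le1$,

$$
\log\tilde Ee^{\nu D}=-\nu\kappa_1\chi+\tfrac12\nu^2\tau_2^2+o(\kappa_2). \tag{D.8}
$$

Let $E_\nu$ denote expectation under the law proportional to $e^{\nu D}\tilde P$, and put $S_\pm=L_2-H_\pm$. A change of measure gives

$$
\begin{aligned}
\Pi_1(L_2\le H_+)&=M_{F'}^*\,\big[e^{(1-t)H_+}\tilde Ee^{(t-1)D}\big]\,E_{t-1}\{e^{(1-t)S_+}\mathbf 1(S_+\le0)\},\\
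\Pi_0(L_2>H_-)&=M_{F'}^*\,\big[e^{-tH_-}\tilde Ee^{tD}\big]\,E_t\{e^{-tS_-}\mathbf 1(S_->0)\}.
\end{aligned}
$$

Substitute (D.8) and the definition of $H$ into the square brackets. The terms in $\chi$ cancel, and

$$
(1-\alpha)(\alpha-\tfrac12)+\tfrac12(1-\alpha)^2=-\alpha(\alpha-\tfrac12)+\tfrac12\alpha^2=\tfrac12\alpha(1-\alpha).
$$

So each bracket is at most $\exp\{\Lambda_2+\eta\kappa_2+o(\kappa_2)\}$.

The second tilt preserves independence. It changes the density of $Z_j$ by $O(\Delta)$ for $j\le m$ and by $O(\rho)$ otherwise, and it leaves the conditional law of $I_j$ unchanged. Thus $S_\pm$ are regular. Given $Z_j$, the $j$th summand of $L$ has mean $O(\rho)$, so $E_\nu L=O\{\rho m\Delta+\rho^2(n-m)\}=O(\kappa_1)$. Also, $E_\nu D$ and $H_\pm$ are $O(\kappa_2)$. Hence $E_\nu S_\pm=O(\kappa_2)$.

By Lemma 1, the two final expectations add up to $O(\Gamma)$. They add up to $\Gamma\{1+o(1)\}$ if $\kappa_2$ is bounded and the weights are nonlattice. Divide by $R_{F'}^*(x)=M_{F'}^*\Gamma e^{\xi_n}$. Since $\eta$ is arbitrary, the logarithm of the risk ratio is at most $\Lambda_2+o(1+\Lambda_2)$. This proves Theorem 3.

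STEP 4. For Corollary 1(1), $\kappa_1=n^{1-2\gamma}\to\infty$. Theorem 3 holds along every sequence $x_n\in\mathcal X_n$, so $c\kappa_1\le\log\mathcal R_1\le C\kappa_1$ uniformly on $\mathcal X_n$. The Bayes rule based on $\mathcal O_0$ attains the infimum at every $x$. Integrate and use (C.1).

For part (2), the upper bound follows from $R_{F'}^*(x)\ge e^{-Cd}$. Suppose that $\log\mathcal R_2=o(d)$ along a subsequence. Choose $m'$ with $m'/d\to\infty$ so slowly that $m'=o\{\min(n,d^2)\}$ and $m'\log\mathcal R_2=o(d^2)$. Enlarging the panel to $m'$ and shrinking $\epsilon$ to $(d/m')^{1/2}$ can only decrease $\mathcal R_2$. Theorem 3 then gives $\log\mathcal R_2\ge cd^2/m'$, a contradiction. ∎

### Appendix E: Proof of Theorem 4

STEP 1. The likelihood factors into logistic regressions for $\beta$ and for $\vartheta=(\phi,\omega)$. The design vector $V_{ij}$ of the second consists of $s(X_i,X_j)$ and the four indicators of $(Y_i,Y_j)$. Every label pair has positive conditional probability, and $s(X_1,X_2)$ is nondegenerate. Hence $E(V_{12}V_{12}^\top)$ is nonsingular.

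By the bounded differences inequality, outside an event of probability $Ce^{-cn}$, the smallest eigenvalues of $\sum_jX_jX_j^\top$ and $\sum_{i\ne j}V_{ij}V_{ij}^\top$ are at least $cn$ and $cn^2$. Within unit distance of the true parameters, the two negative Hessians then have eigenvalues at least $cn$ and $cnd$.

Let $S_\beta$ and $S_\vartheta$ be the scores at the true parameters. For any fixed $\eta>0$, Bernstein's inequality gives $\|S_\beta\|\le\eta n$ and $\|S_\vartheta\|\le\eta nd$ outside another event of probability $Ce^{-cn}$. For small $\eta$, concavity implies that the estimators exist, lie within unit distance of the true values, and satisfy

$$
\|\hat\beta-\beta\|\le C\|S_\beta\|/n,\qquad\|\hat\vartheta-\vartheta\|\le C\|S_\vartheta\|/(nd).
$$

In this neighborhood, the parameter gradients of $b$ and $\bar b$ are $O(\rho)$. If also $N\le Kd$, with $K\ge1$, then

$$
|\hat L_2-L|\le D:=|L_2-L|+C\{1+(n-m)\rho\}\frac{\|S_\beta\|}n+CK\frac{\|S_\vartheta\|}n. \tag{E.1}
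$$

STEP 2. Let $\gamma<1$. Markov's inequality for $e^N$ gives $P(N>Kd\mid X_0=x)\le e^{(C-K)d}$. For a large fixed $K$, Lemma 2 shows that all the exceptional events together have probability $o\{R_F^*(x)\}$.

Under $\tilde P$, each coordinate of $\{1+(n-m)\rho\}S_\beta/n$ has mean $O(\rho+\kappa_1)$ and is sub-Gaussian with variance proxy $O(n^{-1}+\kappa_1)$. Each coordinate $W$ of $S_\vartheta/n$ is centered given the $Z_j$, and satisfies $\tilde Ee^{\nu W}\le e^{C\rho\nu^2}$ for $|\nu|\le n$. Combining these facts with Step 2 of Appendix C and Hölder's inequality gives $\tilde ED^2\to0$ and $\tilde Ee^{4D}=O(1)$, uniformly in $x$. Apply Lemma 3 and integrate over $x$.

For $\gamma=1$, we have $N=O_p(1)$, so (E.1) gives $\hat L_2-L\to0$ in probability. The result follows from (C.3) and $R_F^*\ge c$. ∎
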